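# Confidence bounds for the modal value in exponential family regression, optimal for every peak profile

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study confidence bounds for the maximum of a unimodal regression function, that is, one whose upper level sets are convex. No smoothness is assumed. The response follows a one-parameter exponential family whose parameter lies in a known compact interval well inside the natural parameter space. The covariate has a density with known positive upper and lower bounds on a convex subset of $\mathbb R^d$. We construct a lower confidence bound that is valid at every sample size. For every unimodal function it is optimal up to a constant factor in the sample size, even against valid competitors that know the volumes of all the level sets, though not the sets themselves. The factor depends on the dimension, the model and the error probabilities, but not on the function. The optimal accuracy has an explicit formula, which carries no logarithmic factor at peaks of polynomial order. Under a condition that excludes spikes, and that all concave functions satisfy, we also obtain two-sided intervals. Their expected length is of the smallest possible order at each function whose maximum is at least $n^{-1/2}$ above the least admissible mean.

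*Key words and phrases:* conditionally parametric models, honest confidence bounds, instance optimality, modal value, unimodal regression functions

## 1 Introduction and Background

Shape restrictions often permit inference on a regression function without the choice of a bandwidth. For monotone functions, Banerjee and Wellner (2001) achieved this with a likelihood ratio statistic, and further methods are given by Deng, Han and Zhang (2021) and Mallick, Sarkar and Kuchibhotla (2023). Banerjee (2006) developed several competing pivots in exponential family regression and carried them over to unimodal functions, away from the mode. The location of the mode can be estimated by least squares (Shoung and Zhang, 2001), but the fitted curve spikes there. Banerjee (2006, Section 4) therefore left open the construction of a confidence set for the modal value. He suggested penalization, as used at the endpoint of a monotone density by Woodroofe and Sun (1993) and Pal (2009).

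Several approaches to the maximum of a regression function are available. Smoothing methods give asymptotic results under smoothness conditions (Müller, 1989; Chernozhukov, Lee and Rosen, 2013). Multiscale methods give finite sample lower bounds in Gaussian models (Dümbgen and Spokoiny, 2001; Davies, Kovac and Meise, 2009). They guard against the noise in all windows at once, which leads to the rate $(\log n/n)^{m/(2m+1)}$ at a univariate peak of order $m$. Even when the location of the extremum is known, adaptation over Hölder classes costs a power of $\log\log n$ (Armstrong, 2015). Cai, Low and Xia (2013) studied optimality at each individual function for intervals at a fixed point, and Cai, Chen and Zhu (2024) attained it for the extremum of a univariate convex function. We know of no such result for the modal value under unimodality alone, even in one dimension.

The additional difficulty is that a summit has to be found before it can be measured. No procedure can match a competitor who is told where it is (Example 2 below). We therefore tell the competitor the volume of every level set, but not the sets themselves. A benchmark of this kind is called order-oblivious in computational geometry (Afshani, Barbay and Chan, 2017). Our main result determines the accuracy available to such a competitor and shows that one procedure attains it for all unimodal functions, in both cases up to a constant factor in the sample size.

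The procedure adds up evidence for a peak along a sequence of windows of doubling volume. Accumulating weak evidence along a path is the theme of Arias-Castro, Candès, Helgason and Zeitouni (2008), who study detection in trees and lattices. Like theirs, our lower bound uses the second moment method for mixtures (Ingster and Suslina, 2003). The step that removes the logarithm is geometric. By unimodality, a window can carry appreciable true evidence only if a fixed dilation of it contains the summit. The noise then needs to be controlled only relative to one fixed, though unknown, window.

### 1.1 Conditionally parametric models with a unimodal mean

Let $K\subset\mathbb R^d$ be a known bounded open convex set of volume $|K|=1$. We observe $n$ independent copies of $(X,Y)$. The covariate has an unknown density $p_X$ on $K$ with
$$
1/D\le p_X\le D. \tag{1}
$$
Given $X=x$, the response has density $\exp\{\psi(x)y-B(\psi(x))\}$ with respect to a fixed measure, where $B''>0$. The function $\psi$ takes values in $[\theta_0,\theta_1]$. We assume that $[2\theta_0-\theta_1,\,2\theta_1-\theta_0]$ lies in the interior of the natural parameter space. This is automatic for normal responses with known variance, and for binary and Poisson responses. The regression function $\mu=B'\circ\psi$ takes values in $[\eta_0,\eta_1]=[B'(\theta_0),B'(\theta_1)]$.

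A constant is *structural* if it depends only on $d$, $D$, $\theta_0$, $\theta_1$ and the family, all of which are taken as known. The letters $c$ and $C$ denote positive structural constants that may change from line to line. In particular,
$$
E(|Y|^q\mid X)\le q!\,C^q,\qquad q=1,2,\ldots. \tag{2}
$$

Let $\mathcal U$ be the class of all $\mu:K\to[\eta_0,\eta_1]$ such that $\{\mu\ge\lambda\}$ is convex for every $\lambda$. The *modal value* is $M=M(\mu)=\operatorname{ess\,sup}\mu$. A statistic $L$ is an *honest lower bound* at level $1-\alpha$ if $P_\nu(L\le M(\nu))\ge1-\alpha$ for all $\nu\in\mathcal U$.

### 1.2 A statistic for the modal value

**Windows:** Our windows are open ellipsoids $E=x+A\mathbb U$, where $\mathbb U$ is the open unit ball and $A$ is positive definite. Write $tE=x+tA\mathbb U$ for the dilation about the centre, and $E_z=E+Az$ for a translate. The distance between two ellipsoids is
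$$
\rho(E,F)=\min\{r\ge0:\ E\subset e^rF,\ F\subset e^rE\}.
$$
This is an affine invariant metric; see the Appendix.

For $E\subset K$, let $\bar Y(E)$ be the mean of the responses with $X_i\in E$, truncated to $[\eta_0,\eta_1]$. If there are none, put $\bar Y(E)=\eta_0$. The population version is $\bar\mu(E)=\int_E\mu p_X\big/\int_Ep_X$.

**Local evidence for a peak:** Set $R=(4d)^{d+1}+1$, and call $E$ *admissible* if $4E\subset K$. Its *inner translates* are the $E_z$ with $|z|\le3$. Its *outer translates* are those $E_z$ with $|z|=R$ that are contained in $K$. Define
$$
\Delta(E)=\sqrt{n|E|}\,\Big(\inf_{\text{inner}}\bar Y(E_z)-\sup_{\text{outer}}\bar Y(E_z)\Big)_+,
$$
with $\Delta(E)=\infty$ if there is no outer translate.

**Prominent windows:** A *path* is a finite sequence $E_0,\ldots,E_l$, $l\ge0$, of admissible ellipsoids with
$$
|E_{i+1}|=2|E_i|,\qquad \rho(E_i,E_{i+1})\le\log R.
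$$
Given $\kappa>0$, call $E_0$ *prominent* if it starts a path such that $E_l$ has no outer translate and
$$
\sum_{i<k}\Delta(E_i)^2\ge\kappa k,\qquad 1\le k\le l. \tag{3}
$$
Thus a surplus of evidence at fine scales may make up for a shortfall at coarser ones. The proposed bound is
$$
\hat L_n=\eta_0\vee\sup\Big\{\bar Y(E)-\sqrt{\kappa/(n|E|)}:\ E\text{ prominent}\Big\}. \tag{4}
$$
The events used below are built from projections of Borel sets, and so are measurable once the probability space is completed.

### 1.3 The peak profile and derived functionals

The *profile* of $\mu$ is its decreasing rearrangement,
$$
\mu^*(v)=\sup\{\lambda:|\{\mu\ge\lambda\}|\ge v\},\quad 0<v\le1,\qquad \mu^*(0)=M.
$$
Knowing $\mu^*$ amounts to knowing the volumes of all level sets. Put $a_j=\mu^*(2^{-j})$ for $j\ge0$, so that $a_j\uparrow M$. For real $n>0$ and $j\ge1$, let
$$
e_j(n)=n\,2^{-j}(a_j-a_{j-1})^2.
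$$
This is the squared signal to noise ratio for the rise of $\mu$ at volume $2^{-j}$. Since $\sum_je_j(n)<\infty$, we may define
$$
J_n=\text{the smallest maximizer over }j\ge0\text{ of }\ \sum_{i=1}^j\big(e_i(n)-1\big). \tag{5}
$$
The charge of one unit per halving reflects the cost of locating the next level set. Finally, set
$$
b_n(\mu)=\eta_0\vee\Big(a_{J_n}-\sqrt{2^{J_n}/n}\Big),\qquad r_n(\mu)=M-b_n(\mu). \tag{6}
$$
These quantities depend on $\mu$ only through its profile.

**Lemma 1** *Write $J=J_n$. Then*
$$
\sum_{i=0}^{k-1}e_{J-i}(n)>k\quad(1\le k\le J),\qquad \sum_{i=1}^ke_{J+i}(n)\le k\quad(k\ge1). \tag{7}
$$
*If $J\ge1$, then $b_n>a_{J-1}$. Moreover, $r_n(\mu)$ is nonincreasing in $n$.*

The proof is in the Appendix.

## 2 Optimality of the bound and methodological implications

We use two facts, both proved in the Appendix. The first is geometric.

**Fact 1.** If an ellipsoid $E$ lies in a bounded convex set $S$, then
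$$
S\subset \big(2d\,|S|/|E|\big)\,E. \tag{8}
$$
For each $\mu\in\mathcal U$ there are convex sets $K=S_{-1}=S_0\supset S_1\supset\cdots$ and ellipsoids $Q_j$ such that, for all $j\ge0$,
$$
|S_j|=2^{-j},\qquad \{\mu>a_j\}\subset S_j\subset\{\mu\ge a_j\},
$$
$$
|Q_j|=(4d)^{-d}2^{-j},\qquad 4Q_j\subset S_j,\qquad S_{j-1}\subset(R-1)Q_j.
$$

The second controls the noise along all paths at once. For admissible $E$, let
$$
\xi(E)=\sqrt{n|E|}\ \sup\big\{|\bar Y(E_z)-\bar\mu(E_z)|:\ |z|\le R,\ E_z\subset K\big\}.
$$

**Fact 2.** For each nonrandom ellipsoid $Q$ and each $t>0$ there is an event $\Omega(Q,t)$, of probability at least $1-e^{-t}$, on which every path $E_0,\ldots,E_k$ satisfies
$$
\sum_{i=0}^k\xi(E_i)^2\le C\big(k+1+t+\rho(Q,E_0)\big).
$$

Our main result follows.

**Theorem 1** *There are structural constants $C_0,C_1$ with the following property. For $\alpha,\beta\in(0,1)$, put*
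$$
\kappa=C_0\log(e/\alpha),\qquad \tau=C_1\log\big(e/(\alpha\beta)\big),\qquad \tau'=C_1/\beta^2.
$$
*In the model of Section 1.1, for every $n\ge1$ and every $\mu\in\mathcal U$:*

*(a) $P_\mu\big(\hat L_n\le M(\mu)\big)\ge1-\alpha$.*

*(b) $P_\mu\big(M(\mu)-\hat L_n\le r_{n/\tau}(\mu)\big)\ge1-\beta$.*

*(c) Let $L$ be any honest lower bound at level $1-\alpha$ based on $n$ observations. It may be designed with knowledge of $\mu$ and $p_X$. Then there is $\nu\in\mathcal U$ with $\nu^*=\mu^*$ such that*
$$
P_\nu\big(M(\nu)-L\ge r_{\tau'n}(\mu)\big)\ge1-\alpha-\beta.
$$

**Methodological consequences:** Suppose that $\alpha+2\beta<1$. Suppose also that some honest bound based on $n$ observations exceeds a number $\eta$ with probability at least $1-\beta$ under every unimodal function with profile $\mu^*$. Part (c) forces $\eta<b_{\tau'n}(\mu)$. By Part (b) and Lemma 1, $\hat L_N$ then exceeds $\eta$ with probability at least $1-\beta$ under all these functions, for every $N\ge\tau\tau'n$. Knowledge of the whole profile is therefore worth at most a fixed factor in the sample size.

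Parts (a) and (b) also show that $\hat L_n$ is an estimator that does not spike. Its error is at most $r_{n/\tau}(\mu)$ with probability at least $1-\alpha-\beta$.

Over $\mathcal U$, useful confidence sets must be one-sided. Raising $\mu$ to $\eta_1$ on $S_j$ preserves unimodality and changes the law of the sample by at most $nD2^{-j}$ in total variation. Letting $j\to\infty$ shows that any upper bound valid over $\mathcal U$ is at least $\eta_1$ with probability at least $1-\alpha$.

### 2.1 Further shape constraints and two-sided intervals

**Peaks without spikes:** For $0<\gamma<1$, let $\mathcal U_\gamma$ consist of those $\mu\in\mathcal U$ with
$$
M-a_j\le\gamma\,(M-a_{j-1}),\qquad j\ge1. \tag{9}
$$
Every concave member of $\mathcal U$ satisfies (9) with $\gamma=2^{-1/d}$. Indeed, for any $y\in K$ the set $\{(1-\gamma)y+\gamma x:x\in S_{j-1}\}$ has volume $2^{-j}$, and on it $\mu\ge(1-\gamma)\mu(y)+\gamma a_{j-1}$.

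Let $\hat v_n$ be the infimum of the volumes of the prominent ellipsoids. At least one is always prominent, because $Q_0$ has no outer translate. Take $\beta=\alpha$ in the definition of $\tau$, and put
$$
\hat U_n=\hat L_n+\frac3{1-\gamma}\sqrt{\frac{\tau}{n\hat v_n}}.
$$
The length of the resulting interval is governed by
$$
w_n(\mu)=\sqrt{2^{h}/n},\qquad h=\min\{j\ge0:\ n2^{-j}(M-a_j)^2\le1\}. \tag{10}
$$

**Theorem 2** *Let $0<\alpha\le1/8$ and $0<\gamma<1$. In the model of Section 1.1, for every $n\ge1$:*

*(a) $P_\mu(\hat L_n\le M(\mu)\le\hat U_n)\ge1-2\alpha$ for every $\mu\in\mathcal U_\gamma$.*

*(b) $E_\mu(\hat U_n-\hat L_n)\le C\sqrt\tau\,(1-\gamma)^{-1}w_n(\mu)$ for every $\mu\in\mathcal U$.*

*(c) Let $\mathcal F$ be $\mathcal U_\gamma$ or the class of concave members of $\mathcal U$. Any interval with coverage at least $1-2\alpha$ over $\mathcal F$ has expected length at least $c\,w_n(\mu)$ at every $\mu\in\mathcal F$ with $M(\mu)\ge\eta_0+n^{-1/2}$.*

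Here the comparison is made at $\mu$ itself, with no rearrangement. With $\gamma=2^{-1/d}$, it gives optimality in the sense of Cai, Low and Xia (2013) for the maximum of a concave function in every dimension.

**Smooth peaks:** The proof of Part (a) uses (9) only at $j=J_{n/\tau}+1$. If $\mu$ is fixed and $M-\mu^*(v)\sim Av^s$ as $v\downarrow0$, with $A,s>0$, then $J_n\to\infty$. The coverage statement thus holds for all large $n$ whenever $2^{-s}<\gamma$. For $d=1$, the single choice $\gamma=1/2$ covers smooth peaks of every finite order $m\ge2$, with $m$ unknown.

**U-shaped and monotone functions:** Changing the sign of the response gives the same results for the minimum of a function with convex lower level sets. For $d=1$, monotone functions belong to $\mathcal U$, and their modal value is the limit at an endpoint.

## 3 Some examples

**Example 1 (peaks of polynomial order):** Fix $\mu\in\mathcal U$ with $M-\mu^*(v)\asymp v^s$ on $(0,1]$, where $s>0$. Then
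$$
r_n(\mu)\asymp n^{-s/(2s+1)},
$$
with constants depending on $\mu$. To see this, choose $j_n$ with $2^{(2s+1)j_n}\asymp n$. The sum of $e_j(n)$ over $j>j_n$ is bounded, so $J_n\le j_n+O(1)$. For a sufficiently large fixed $l$, the sum $e_{j+1}(n)+\cdots+e_{j+l}(n)$ is at least a constant multiple of $2^{(2s+1)(j_n-j)}$. This exceeds $j_n-j$ when $j_n-j$ is large, so $J_n\ge j_n-O(1)$.

If $M-\mu(x)\asymp\sum_i|x_i|^{s_i}$ in some affine coordinates centred at an interior mode, then $1/s=\sum_i1/s_i$. A univariate peak of order $m$ gives the rate $n^{-m/(2m+1)}$, and a nonsingular Hessian gives $n^{-2/(d+4)}$. The bound (4) attains these rates without knowing the exponents, the coordinates or the mode.

**Example 2 (a step on a plateau):** Let $\mu=\eta_0+\delta1_S$, where $S$ is convex of volume $2^{-k}$, $k\ge1$. Only $e_k(n)$ is nonzero, and
$$
r_n(\mu)=\begin{cases}\delta,& n2^{-k}\delta^2\le k,\\ \sqrt{2^k/n},& n2^{-k}\delta^2>k.\end{cases}
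$$
The logarithm $k$ decides whether the step can be found. Once it can, the logarithm disappears from the accuracy. A competitor who knew $S$ would have error of order at most $\sqrt{2^k/n}$ in both cases. By Theorem 1(c), every honest bound can be worse than this by a factor of order $\sqrt k$.

**Example 3 (evidence spread over many scales):** On $K=(0,1)$, with a uniform covariate, let
$$
\mu(x)=\eta_0+A\,n^{-1/2}\min\big(|2x-1|^{-1/2},\,2^{k/2}\big),
$$
where $A^22^k/n\le(\eta_1-\eta_0)^2$. Then $e_j(n)=A^2(1-2^{-1/2})^2$ for $1\le j\le k$, and $e_j(n)=0$ for $j>k$. Once $A$ exceeds a constant that is free of $k$ and $n$, we have $J_{n/\tau}=k$. With probability at least $1-\beta$, the bound then falls short of $M$ by at most the fraction $\sqrt\tau/A$ of the height $M-\eta_0$.

Yet every interval $E$ has $\sqrt{n|E|}\,(\bar\mu(E)-\eta_0)\le2A$. For large $k$ this is far below the threshold, of order $\sqrt k$, that a scan applies at the width of the summit. This is why (3) sums evidence over scales.

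## 4 Concluding discussion

In the model of Section 1.1, formula (6) describes how accurately the modal value can be bounded from below, up to a constant factor in the sample size. The factor is placed in the sample size because $r_n$ can jump, as Example 2 shows. The exponential family enters the guarantees for our procedures only through (2). Parts (a) and (b) of both theorems therefore hold for any response distribution satisfying that bound.

There are limitations. The constants are conservative, depend on the dimension, and have not been evaluated numerically. We have not studied the computation of (4). Our coverage statements are inequalities, so we do not provide a pivot with asymptotically exact coverage, as is available away from the mode. Sharp constants, and the removal of the known bounds on $p_X$ and $\psi$, remain open.

## 5 Proofs of the theorems

Fix $\mu\in\mathcal U$, and take $S_j$ and $Q_j$ from Fact 1. With $h$ as in (10), write $v=2^{-h}$ and $Q=Q_h$. Say that $E$ *covers the summit* if $Q\subset2RE$.

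**Lemma 2** *If an admissible $E$ does not cover the summit, then it has an outer translate, and $\Delta(E)\le1+2\xi(E)$.*

**Proof:** Work in affine coordinates in which $E=\mathbb U$, and put $\lambda=\inf_{|z|\le3}\bar\mu(E_z)$. For each unit vector $w$, the ball $E_{3w}$ contains a point $y$ with $\mu(y)\ge\lambda$, and this point has $\langle y,w\rangle>2$. By the separation theorem, the convex set $\{\mu\ge\lambda\}$ contains $2E$.

Choose $y\in Q$ with $|y|\ge2R$, and let $s=R/|y|\le1/2$. The convex hull of $2E$ and $y$ contains the ball with centre $sy$ and radius $2(1-s)\ge1$. Hence $E_{sy}$ is an outer translate. Since $\mu(y)\ge a_h$, unimodality gives $\mu\ge\lambda\wedge a_h$ on $E_{sy}$. Consequently
$$
\Delta(E)\le\sqrt{n|E|}\,(\lambda-a_h)_++2\xi(E).
$$
If $\lambda>a_h$, then $2E\subset S_h$, so $|E|\le v$. As $\lambda\le M$, the first term is then at most $\sqrt{nv}\,(M-a_h)\le1$. $\square$

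**Proof of Theorem 1(a):** Work on $\Omega(Q,t)$. Let $E_0$ be any prominent ellipsoid, with path $E_0,\ldots,E_l$, and put $q=|E_0|/v$. By Lemma 2, $E_l$ covers the summit. Let $k$ be the first index for which $E_k$ does so.

Apply (8) to the inclusion $Q\subset2RE_k$. Since $|E_k|=2^kqv$, this gives $\rho(Q,E_k)\le C+\log_+(2^kq)$. By the triangle inequality,
$$
\rho(Q,E_0)\le C(k+1+\log_+q).
$$
Fact 2 now yields
$$
\sum_{i\le k}\xi(E_i)^2\le C(k+1+t+\log_+q). \tag{11}
$$
None of $E_0,\ldots,E_{k-1}$ covers the summit. By (3), Lemma 2 and (11), there is a structural constant $C_2$ such that
$$
\kappa k\le\sum_{i<k}\big(2+8\xi(E_i)^2\big)\le C_2(k+1+t+\log_+q).
$$
Provided that $\kappa\ge2C_2$, we conclude, using (11) again, that
$$
k\le1+t+\log_+q,\qquad \xi(E_0)^2\le C(1+t+\log_+q). \tag{12}
$$

We next absorb $\log_+q$ into the bias. Always $\bar\mu(E_0)\le M$. If $q\ge4$, then $h\ge1$, and the minimality of $h$ gives $M-a_{h-1}>(2nv)^{-1/2}$. At least half the volume of $E_0$ lies outside $S_{h-1}$, where $\mu\le a_{h-1}$. By (1),
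$$
\sqrt{n|E_0|}\,\big(M-\bar\mu(E_0)\big)\ge\frac{\sqrt{q/2}}{2D^2}\qquad(q\ge4).
$$
Combining this with (12), we obtain for every $q$
$$
\sqrt{n|E_0|}\,\big(\bar Y(E_0)-M\big)\le C\sqrt{1+t+\log_+q}-c\sqrt q\,1\{q\ge4\}\le C_3\sqrt{1+t}.
$$
Take $t=\log(1/\alpha)$ and $C_0=\max(2C_2,C_3^2)$. Then every term of the supremum in (4) is at most $M$ on $\Omega(Q,t)$. $\square$

**Proof of Theorem 1(b):** Let $J=J_{n/\tau}$, and put $E_i=Q_{J-i}$ for $0\le i\le J$. Fact 1 gives $Q_{j-1}\subset RQ_j$ and $Q_j\subset RQ_{j-1}$, so these ellipsoids form a path.

The inner translates of $Q_j$ lie in $S_j$, where $\mu\ge a_j$. Its outer translates miss $(R-1)Q_j$, and hence miss $S_{j-1}$. In particular $Q_0$ has no outer translate. For $j\ge1$ we have $\mu\le a_{j-1}$ on the outer translates, so
$$
\Delta(Q_j)+2\xi(Q_j)\ge\sqrt{(4d)^{-d}\,\tau\,e_j(n/\tau)}.
$$

Work on $\Omega(Q_J,t)$ with $t=\log(1/\beta)$. There $\sum_{i<k}\xi(E_i)^2\le C_4(1+t)k$ for $1\le k\le J+1$, with $C_4$ structural. Choose $C_1$ so large that, for all $\alpha$ and $\beta$,
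$$
\sqrt{(4d)^{-d}\tau}\ge\sqrt\kappa+2\sqrt{C_4(1+t)}. \tag{13}
$$
Minkowski's inequality, the first part of (7), and (13) show that (3) holds. Thus $Q_J$ is prominent. Using (13) once more,
$$
\hat L_n\ge a_J-\frac{\xi(Q_J)+\sqrt\kappa}{\sqrt{n(4d)^{-d}2^{-J}}}\ge a_J-\sqrt{\tau2^J/n}.
$$
Since also $\hat L_n\ge\eta_0$, we have $\hat L_n\ge b_{n/\tau}(\mu)$. $\square$

**Proof of Theorem 1(c):** Put $N=\tau'n$, $J=J_N$, $b=b_N(\mu)$ and $V=2^{-J}$. The function $\nu_0=\mu\wedge b$ belongs to $\mathcal U$ and has modal value $b$. We show that it is hard to distinguish from a random rearrangement of $\mu$ inside $S_J$.

*The rearrangements.* For $x\in S_J$, let $\pi(x)=|\{y\in S_J:y_1\le x_1\}|$. This map carries Lebesgue measure on $S_J$ to Lebesgue measure on $[0,V]$, and preimages of intervals are convex. For $\omega\in(0,V)$ and $s\in[0,V]$, set
$$
g_\omega(s)=V\max\Big\{\frac{\omega-s}{\omega},\ \frac{s-\omega}{V-\omega}\Big\}.
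$$
For $0\le r\le V$ the set $\{g_\omega\le r\}$ is an interval of length $r$. Also $g_\omega(s)\ge|s-\omega|$.

Define $\nu_\omega=\mu^*\circ g_\omega\circ\pi$ on $S_J$, and $\nu_\omega=\mu$ elsewhere. At levels $\lambda\le a_J$, the set $\{\nu_\omega\ge\lambda\}$ equals $\{\mu\ge\lambda\}$. At higher levels it is a convex subset of $S_J$ with the same volume as $\{\mu\ge\lambda\}$. Hence $\nu_\omega\in\mathcal U$ and $\nu_\omega^*=\mu^*$.

*The overlap of two rearrangements.* Let $W_\omega=\nu_\omega-\nu_0=(\nu_\omega-b)_+$. By Lemma 1, $W_\omega$ vanishes outside $S_{J-1}$. On $S_{J-1}\setminus S_J$, which has volume at most $V$, it is at most $(NV)^{-1/2}$. On $S_J$ it is at most $u(|\pi(x)-\omega|)$, where $u=\mu^*-b$ is nonnegative and nonincreasing on $[0,V]$.

Let $r=|\omega-\omega'|/2$. A point at distance $s$ from the nearer of $\omega,\omega'$ is at distance at least $s\vee r$ from the other. For each $s$ there are at most four such points. Therefore
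$$
N\int W_\omega W_{\omega'}\le1+4N\int_0^Vu(s)\,u(s\vee r)\,ds. \tag{14}
$$

Put $z_i=\sqrt{NV2^{-i}}\,(a_{J+i}-b)$ for $i\ge0$. Then $0\le z_0\le1$ and
$$
z_i=2^{-1/2}z_{i-1}+\sqrt{e_{J+i}(N)},\qquad i\ge1.
$$
Minkowski's inequality and the second part of (7) give
$$
\sum_{i=0}^kz_i^2\le(1-2^{-1/2})^{-2}(k+1)\le12(k+1),\qquad k\ge0. \tag{15}
$$
On $(V2^{-i},V2^{1-i}]$ we have $u\le z_i\sqrt{2^i/(NV)}$. If $r\in(V2^{-k},V2^{1-k}]$, then (14) and (15) yield
$$
N\int W_\omega W_{\omega'}\le1+4\sum_{i=1}^kz_i^2+4z_k\sum_{i>k}2^{(k-i)/2}z_i\le Ck. \tag{16}
$$

*The second moment.* Let $\psi_\omega$ and $\psi_0$ be the natural parameters corresponding to $\nu_\omega$ and $\nu_0$. Let $\Lambda_\omega$ be the likelihood ratio of the sample under $\nu_\omega$ against $\nu_0$. Then
$$
E_{\nu_0}\Lambda_\omega\Lambda_{\omega'}=\Big(\int e^{B(\psi_\omega+\psi_{\omega'}-\psi_0)-B(\psi_\omega)-B(\psi_{\omega'})+B(\psi_0)}\,p_X\Big)^n.
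$$
The function $B''$ is bounded above and away from zero on $[\theta_0,2\theta_1-\theta_0]$. The exponent therefore lies between $0$ and $CW_\omega W_{\omega'}$, and is bounded. It follows that
$$
E_{\nu_0}\Lambda_\omega\Lambda_{\omega'}\le\exp\Big(Cn\int W_\omega W_{\omega'}\Big).
$$

Take $\omega,\omega'$ independent and uniform on $(0,V)$, so that $P(r\le V2^{1-k})\le2^{3-k}$. Let $\bar P$ be the average over $\omega$ of the laws of the sample under $\nu_\omega$. By (16), for large enough $C_1$,
$$
\chi^2(\bar P,P_{\nu_0})\le\sum_{k\ge1}2^{3-k}\big(e^{Ck/\tau'}-1\big)\le C/\tau'\le\beta^2.
$$
The total variation distance is thus at most $\beta$. Honesty gives $P_{\nu_0}(L\le b)\ge1-\alpha$, whence $\bar P(L\le b)\ge1-\alpha-\beta$. The same inequality must hold under at least one $\nu_\omega$. Finally, $M(\nu_\omega)-b=r_N(\mu)$. $\square$

**Proof of Theorem 2:** For Part (a), let $J=J_{n/\tau}$. By (9) and (7),
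$$
(1-\gamma)(M-a_J)\le a_{J+1}-a_J\le\sqrt{\tau2^{J+1}/n}.
$$
Hence $r_{n/\tau}(\mu)\le3(1-\gamma)^{-1}\sqrt{\tau2^J/n}$. On the event used for Theorem 1(b), we have $M-\hat L_n\le r_{n/\tau}(\mu)$. On that event $Q_J$ is also prominent, so $\hat v_n\le2^{-J}$ and $M\le\hat U_n$. Together with Theorem 1(a), this proves the claim.

For Part (b), return to the proof of Theorem 1(a). Inequality (12) holds on $\Omega(Q,t)$ for every $t>0$. If $E_0$ is prominent and $q\le1$, it gives $k\le1+t$. Since $Q\subset2RE_k$, we get $|E_0|\ge cv2^{-t}$. This last bound is trivial when $q>1$. Therefore
$$
P_\mu\big(\sqrt{v/\hat v_n}>C2^{t/2}\big)\le e^{-t},\qquad t>0.
$$
Integration gives $E_\mu(n\hat v_n)^{-1/2}\le C(nv)^{-1/2}=Cw_n(\mu)$.

For Part (c), let $\nu=\mu\wedge(M-\varepsilon w_n(\mu))$, where $0<\varepsilon\le1/2$. If $h\ge1$, the truncation level exceeds $a_{h-1}$, by the minimality of $h$. If $h=0$, it exceeds $\eta_0$ by assumption. Truncation preserves concavity. It also preserves (9), because $(\gamma x-y)_+\le\gamma(x-y)_+$ for $y\ge0$. Hence $\nu\in\mathcal F$.

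The functions $\mu$ and $\nu$ differ only on $S_{h-1}$, and almost everywhere by at most $\varepsilon w_n(\mu)$. The Kullback–Leibler divergence between the laws of the samples is therefore at most $Cnv\varepsilon^2w_n(\mu)^2=C\varepsilon^2$. Choose a structural $\varepsilon$ for which the total variation distance is at most $1/4$. Under $\mu$, the interval then contains both $M(\mu)$ and $M(\nu)$ with probability at least $1-4\alpha-1/4\ge1/4$. Its expected length is at least $\varepsilon w_n(\mu)/4$. $\square$

## 6 Appendix

**Proof of Lemma 1:** The inequalities (7) say that $J$ is the smallest maximizer in (5). If $J\ge1$, then $e_J(n)>1$, which gives $b_n>a_{J-1}$. The first set of inequalities in (7) persists when $n$ increases, so $J_n$ is nondecreasing.

Let $n<n'$. If $J_n=J_{n'}$, then clearly $b_n\le b_{n'}$. Otherwise $b_n\le a_{J_n}\le a_{J_{n'}-1}<b_{n'}$. $\square$

**Proof of Fact 1:** For (8) we may take $E=\mathbb U$. If $0\ne y\in S$, then $S$ contains the cone with apex $y$ over the central section of $\mathbb U$ orthogonal to $y$. This cone has volume at least $|y|\,|\mathbb U|/(2d)$. Since $S$ also contains the opposite half ball, $|y|<2d|S|/|E|$.

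The set $\{\mu\ge a_0\}$ is convex and has full volume, so it equals $K$. Suppose that $S_{j-1}$ has been chosen, where $j\ge1$. Consider the convex sets
$$
S'=\{\mu>a_j\}\subset S''=S_{j-1}\cap\{\mu\ge a_j\}.
$$
The set $S''$ equals $S_{j-1}$ if $a_j=a_{j-1}$, and equals $\{\mu\ge a_j\}$ otherwise. Hence $|S'|\le2^{-j}\le|S''|$. If $S'$ is empty, replace it by one point of $S''$. The sets $\{(1-s)x+sy:x\in S',\,y\in S''\}$, $0\le s\le1$, are convex and lie between $S'$ and $S''$. Their volume is continuous in $s$, so one of them serves as $S_j$.

By the theorem of John (1948), a convex body contains an ellipsoid whose $d$-fold dilation contains the body. Thus $S_j$ contains an open ellipsoid of volume $d^{-d}2^{-j}$, which we take as $4Q_j$. Applying (8) to $Q_j\subset S_{j-1}$ gives $S_{j-1}\subset(4d)^{d+1}Q_j=(R-1)Q_j$. $\square$

**Proof of Fact 2:** We use the following bracketing inequality (Massart, 2007, Theorem 6.8). Say that a function $g$ of one observation has *size* $(\sigma,b)$ if $E|g|^q\le\frac12q!\,\sigma^2b^{q-2}$ for all integers $q\ge2$. Let $\mathcal G$ be a countable class of functions of size $(\sigma,b)$. Suppose that, for each $\delta>0$, it is covered by $e^{H(\delta)}$ brackets whose widths have size $(\delta,b)$. Then, with probability at least $1-e^{-s}$,
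$$
\sup_{g\in\mathcal G}\sum_{l=1}^n\big(g(X_l,Y_l)-Eg\big)\le C\Big\{\sqrt n\int_0^\sigma\sqrt{H(\delta)}\,d\delta+(b+\sigma)H(\sigma)+\sigma\sqrt{ns}+bs\Big\}, \tag{17}
$$
where $C$ is an absolute constant.

*Step 1: the metric.* If $E\subset tF$ and $s\ge1$, then $sE\subset stF$. To check this, centre $F$ at the origin and write
$$
x+sAy=\tfrac{s+1}2(x+Ay)-\tfrac{s-1}2(x-Ay).
$$
The triangle inequality for $\rho$ follows.

Now let $E=x+A\mathbb U$ be within distance $r$ of $\mathbb U$. Then $|x|\le e^r$, and the eigenvalues of $A$ lie in $[e^{-r},e^r]$. If two such ellipsoids satisfy $|x-x'|+\|A-A'\|\le\varepsilon e^{-r}$ with $0<\varepsilon<1$, then
$$
(1-\varepsilon)E\subset E'\subset(1+\varepsilon)E. \tag{18}
$$
By affine invariance, every $\rho$-ball of radius $r$ can be split into at most $(Ce^{2r}/\varepsilon)^{d(d+3)/2}$ classes, within each of which (18) holds for all pairs.

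Fix a maximal set $\mathcal N$ of ellipsoids with mutual distances greater than $1$. Every ellipsoid is within distance $1$ of a member of $\mathcal N$. By the preceding paragraph, a ball of radius $r$ contains at most $e^{C(1+r)}$ members.

*Step 2: reduction to sums.* For $Z=Y$ or $Z=1$, write
$$
\Sigma^Z(F)=\sum_{l=1}^n\big(Z_l1_F(X_l)-E\,Z1_F(X)\big).
$$
For every ellipsoid $F\subset K$,
$$
|\bar Y(F)-\bar\mu(F)|\le C\min\Big\{1,\ \frac{|\Sigma^Y(F)|+|\Sigma^1(F)|}{n|F|}\Big\}. \tag{19}
$$
The first bound is due to the truncation. For the second, suppose that the number of covariates in $F$ is at least half its expectation. The error of the untruncated mean equals $\Sigma^Y(F)-\bar\mu(F)\Sigma^1(F)$ divided by that number, which gives the claim. In the remaining case $|\Sigma^1(F)|\ge n|F|/(2D)$, and the first bound suffices.

*Step 3: one sequence from the net.* Fix $G_0,\ldots,G_k\in\mathcal N$ such that at least one path satisfies $\rho(E_i,G_i)\le1$ for all $i$. Fix $u\ge k+1$. We claim that, with probability at least $1-e^{-u}$, all such paths satisfy
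$$
\sum_{i\le k}\xi(E_i)^2\le Cu. \tag{20}
$$

Put $n_i=n|G_i|$. Then $n_i\le Cn$ and $c2^{j-i}\le n_j/n_i\le C2^{j-i}$. Let $\mathcal E_i$ be the open $\rho$-ball about $G_i$ of radius $2+\log(R+1)$. It contains all the translates that enter $\xi(E_i)$. By (19),
$$
\xi(E_i)\le C\min\{\sqrt{n_i},\ \zeta_i^Y+\zeta_i^1\},\qquad \zeta_i^Z=n_i^{-1/2}\sup_{F\in\mathcal E_i}|\Sigma^Z(F)|.
$$
The suprema may be restricted to ellipsoids with rational parameters, by approximation from inside.

Since the $n_i$ grow geometrically, the indices with $n_i\le u$ contribute at most $Cu$ to (20). Let $I$ be the set of remaining indices. We may assume that it is nonempty, so that $u\le Cn$.

Take a $1/2$-net of the unit sphere of $\mathbb R^I$ with at most $5^{k+1}$ points. The norm of any vector is at most twice its largest inner product with a point $w$ of the net. To bound $(\sum_{i\in I}(\zeta_i^Z)^2)^{1/2}$, it therefore suffices to apply (17), for each such $w$, to the functions
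$$
g=Z\,\phi(X),\qquad \phi=\sum_{i\in I}w_in_i^{-1/2}1_{F_i},\qquad F_i\in\mathcal E_i.
$$
Geometric growth gives $|\phi|\le Cu^{-1/2}$. Since $|F_i\cap F_j|\le C\min(|G_i|,|G_j|)$, we also have
$$
\int\phi^2\le\frac Cn\sum_{i,j\in I}|w_iw_j|\,2^{-|i-j|/2}\le\frac Cn.
$$
By (1) and (2), each $g$ has size $(\sigma,b)$ with $\sigma=Cn^{-1/2}$ and $b=Cu^{-1/2}$.

By (18), each $\mathcal E_i$ is covered by $(C/\varepsilon)^C$ brackets of sets $F^-\subset F\subset F^+$ with $|F^+\setminus F^-|\le C\varepsilon|G_i|$. Choosing one for each $i$ gives a bracket for $g$ of width
$$
|Z|\sum_{i\in I}|w_i|\,n_i^{-1/2}\,1_{F_i^+\setminus F_i^-}(X).
$$
The same calculation shows that this width has size $(C\sqrt{\varepsilon/n},\,b)$, after enlarging the constant in $b$ if necessary. We may thus take $H(\delta)=C(k+1)\log(2\sigma/\delta)$ for $\delta\le\sigma$.

With $s=4u$, the right side of (17) is at most
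$$
C\big\{\sqrt{k+1}+(k+1)/\sqrt u+\sqrt u\big\}\le C\sqrt u.
$$
The failure probability, summed over $w$ and the two choices of $Z$, is at most $2\cdot5^{k+1}e^{-4u}\le e^{-u}$. This proves (20).

*Step 4: all paths.* Successive members of a sequence in Step 3 are within distance $2+\log R$. By Step 1, for integers $k\ge0$ and $r\ge1$, there are at most $e^{C_5(k+r)}$ such sequences with $r-1\le\rho(Q,G_0)<r$. Apply (20) to each of them with $u=(C_5+2)(k+r)+t$. The total failure probability is at most
$$
\sum_{k\ge0}\sum_{r\ge1}e^{-2(k+r)-t}\le e^{-t}.
$$
Every path is approximated by one of these sequences, with $r\le\rho(Q,E_0)+2$. This proves Fact 2. $\square$
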